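\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{problem}{Problem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\sat}{sat}

\begin{document}

\title{\LARGE \bf Sharp Arc and Jerk Bounds for Optimal Eco-driving\\ Through Multiple Signalized Intersections in Free Flow}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A vehicle with bounded speed and acceleration is to cross $N$ signalized intersections in free flow without stopping, minimizing a weighted sum of travel time and squared acceleration. Meng and Cassandras stated that the optimal acceleration is piecewise linear, continuous, and zero at the last intersection. This paper gives a sharp quantitative form of their theorem. Every optimal acceleration has at most $4N-1$ linear arcs. Continuity and the terminal condition can fail, but they hold if the green windows in use can be met with a time margin $0<\delta\le1$. The jerk is then at most $C\delta^{-(1-2^{-N})}$. The constant $C$ depends on the vehicle limits, the weights and the range of segment lengths, but not on $N$ or the signal timing. For every $N$, one family of periodic signal plans attains both the number $4N-1$ and the exponent $1-2^{-N}$. With one window prescribed per intersection, the optimal cost is H\"older continuous on the set of feasible timings, and the best exponent is $2^{-N}$.
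\end{abstract}

\section{Introduction}

Vehicles in urban traffic lose energy each time they brake for a red light and accelerate again. A connected and automated vehicle that receives the signal schedule from the infrastructure can avoid much of this loss by adjusting its speed early. However, a profile that catches every green light may call for abrupt changes of acceleration. For on-board computation it matters how many arcs an optimal profile can have, and for passenger comfort it matters how large its jerk can be.

Driving economically through signals is often called the ECO-AND (Economical Arrival and Departure) problem. Numerical approaches include predictive control \cite{asadi}, a graph search over green windows \cite{denunzio}, and, recently, a semidefinite relaxation \cite{dong}. An analytical solution for one intersection is given in \cite{mengtase}. The activation of constraints on one road segment is studied in \cite{mahbub}, and closed forms for all profiles on one segment, including the degenerate ones, are derived in \cite{tzortzoglou}. For several signal-free intersections, the control is shown in \cite{chalaki} to be continuous at interior points where no other constraint is active. The closest work is that of Meng and Cassandras \cite{meng}, continued in \cite{mengtcns}. Theorem~1 of \cite{meng}, argued there for two intersections, asserts that the optimal acceleration is piecewise linear, is continuous, and vanishes at the final time. That paper also announces, without proof, that $4(N-1)+3$ linear pieces suffice for $N$ intersections.

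Continuity alone gives no bound on the jerk, and we will see that it fails when the green windows can only just be met. The purpose of this paper is to find the exact rate at which it degenerates. Lipschitz continuity of optimal controls under constraint qualifications is classical \cite{hager}. If the windows can be met with a margin $\delta$, the usual estimate of multipliers by a strictly feasible point bounds the jerk by $O(N/\delta)$. We improve this to $C\delta^{-(1-2^{-N})}$ for $0<\delta\le1$, with $C$ independent of $N$ when the segment lengths lie in a fixed range, and we show that the exponent is optimal for each $N$. We also prove the count $4N-1$ with no constraint qualification, show that it is attained, and correct the placement of the pieces in the parametrization of \cite{meng}. Exponents of the form $2^{-d}$, produced by repeated square roots, are known from error bounds for convex quadratic and linear matrix inequalities \cite{wangpang,sturm}. We do not use those results. To our knowledge, this mechanism has not been identified in eco-driving before.

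\section{Problem Formulation}

The position $x$, speed $v$ and acceleration $u$ satisfy
\begin{align}
&\dot x=v,\quad \dot v=u,\quad x(0)=0,\quad v(0)=v_0, \label{dyn}\\
&v_{\min}\le v(t)\le v_{\max}, \label{vb}\\
&u_{\min}\le u(t)\le u_{\max}, \label{ub}
\end{align}
where $0<v_{\min}<v_{\max}$ and $u_{\min}<0<u_{\max}$. A trajectory obeying (\ref{dyn})--(\ref{ub}) is \emph{admissible}. Controls that agree almost everywhere are identified. When a trajectory is needed beyond its final time, it is continued with $u=0$.

Road segment $i$ has length $l_i\in[l_{\min},l_{\max}]$, where $l_{\min}>0$, and ends at the intersection $X_i=l_1+\dots+l_i$. The crossing time $t_i$ is defined by $x(t_i)=X_i$, and $t_0=0$. Light $i$ is green on a locally finite family of compact intervals of positive length, called \emph{windows}. This includes the \emph{periodic plans} of \cite{meng}, whose windows are $[kT_i,(k+D_i)T_i]$ with $0<D_i<1$ and $k=0,1,\ldots$

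\begin{problem}\label{P1}
(ECO-AND) Given $\rho_t\ge0$ and $\rho_u>0$, minimize
\[
J=\rho_t t_N+\rho_u\int_0^{t_N}u^2(t)\,dt
\]
over the admissible trajectories for which each $t_i$ lies in a window of light $i$.
\end{problem}

We always have $t_N\le X_N/v_{\min}$. Along a sequence of admissible controls converging weakly in $L^2$, the states converge uniformly, the crossing times converge, and $J$ is lower semicontinuous. Hence Problem~\ref{P1} has a solution whenever it is feasible.

We say that windows $[g_i,r_i]$, $i=1,\ldots,N$, have \emph{margin} $\delta$ if some admissible trajectory crosses every $X_i$ during $[g_i+\delta,r_i-\delta]$. This is a property of the windows. The optimal trajectory itself may cross at their endpoints.

Below, $U=u_{\max}-u_{\min}$, and $\sat$ is the projection onto $[u_{\min},u_{\max}]$. The letter $C$ denotes positive constants that depend only on
\[
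v_{\min},\ v_{\max},\ u_{\min},\ u_{\max},\ \rho_t,\ \rho_u,\ l_{\min},\ l_{\max},
\]
and may change from line to line. An \emph{arc} is a time interval on which the acceleration has the form $at+b$.

\section{Main Results}

Three lemmas precede the main theorem. The first replaces Problem~\ref{P1} by a convex problem, the second describes its co-states, and the third bounds them.

Fix a solution $u^*$ of Problem~\ref{P1}, with cost $J^*$ and crossing times $t_i\in[g_i,r_i]$. These times are now held fixed, and \emph{segment} $i$ also refers to $[t_{i-1},t_i]$. Put $s_i=-1$ if $t_i=g_i$, $s_i=1$ if $t_i=r_i$, and $s_i=0$ otherwise. Define
\[
\Phi(u)=\frac12\int_0^{t_N}u^2\,dt-\gamma x(t_N),\qquad
\gamma=\frac{\rho_t}{2\rho_u v^*(t_N)}.
\]
Let $\mathcal P(\omega,\varepsilon)$ be the strictly convex problem of minimizing $\Phi$ on $[0,t_N]$ subject to (\ref{dyn}), (\ref{ub}) and
\begin{align}
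&v_{\min}-\varepsilon\le v(t)\le v_{\max}+\varepsilon, \label{rv}\\
&s_i\,(x(t_i)-X_i)\ge\omega\quad\text{whenever } s_i\neq0. \label{rx}
\end{align}

\begin{lemma}\label{l1}
Let $u$ be feasible for $\mathcal P(\omega,0)$ with $\omega\ge0$. For small $\theta>0$, the control $u_\theta=u^*+\theta(u-u^*)$ crosses each $X_i$ during $[g_i+\theta\omega/v_{\max},\,r_i-\theta\omega/v_{\max}]$, and
\[
J(u_\theta)\le J^*+2\rho_u\theta\,(\Phi(u)-\Phi(u^*))+o(\theta).
\]
In particular, $u^*$ is the unique solution of $\mathcal P(0,0)$.
\end{lemma}

\begin{proof}
The trajectory of $u_\theta$ is admissible, and its crossing times tend to $t_i$ as $\theta\to0$. Thus only a window endpoint equal to $t_i$ has to be checked. There $s_i(x_\theta(t_i)-X_i)\ge\theta\omega$, which gives the first claim. The last crossing occurs at
\[
t_N-\theta\,\frac{x(t_N)-X_N}{v^*(t_N)}+o(\theta),
\]
and the energy spent until then is at most $\int_0^{t_N}u_\theta^2\,dt$. Hence $J(u_\theta)\le J^*+2\rho_u(\Phi(u_\theta)-\Phi(u^*))+o(\theta)$, and convexity gives the inequality. For $\omega=0$, the optimality of $u^*$ now forces $\Phi(u)\ge\Phi(u^*)$.
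\end{proof}

\begin{lemma}\label{l2}
Suppose that some feasible control of $\mathcal P(\omega,\varepsilon)$ satisfies (\ref{rv}) and (\ref{rx}) strictly. Then the solution is $u=\sat(p)$, where $p$ is continuous and $p(t_N)=0$. Moreover, there are numbers $\lambda_1,\ldots,\lambda_N$ such that, with $\lambda_{N+1}=\gamma$ and $\pi_i=\lambda_i-\lambda_{i+1}$:
\begin{itemize}
\item[(a)] If $\pi_i\ne0$, then $\pi_i$ has the sign $s_i$ and the $i$th constraint in (\ref{rx}) is active.
\item[(b)] On segment $i$ we have $\dot p=-\lambda_i$, except on at most one \emph{cruise} interval. On that interval $p=0$, and either $\lambda_i>0$ and $v=v_{\max}+\varepsilon$, or $\lambda_i<0$ and $v=v_{\min}-\varepsilon$.
\end{itemize}
\end{lemma}

\begin{proof}
We use the Lagrange multiplier theorem \cite[Sec.~8.3]{luenberger}. It states that if the inequality constraints of a convex program take values in an ordered normed space, and some point maps into the interior of the negative cone, then a solution minimizes the Lagrangian for a nonnegative multiplier satisfying complementary slackness. We keep (\ref{ub}) as the underlying convex set and regard (\ref{rv}) as two inequalities between continuous functions.

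This gives numbers $\pi_i$ as in (a) and finite measures $\eta^+,\eta^-\ge0$, supported where $v$ is at its upper and lower bound, respectively. With $\eta=\eta^+-\eta^-$, the solution minimizes
\[
\Phi(u)-\sum_i\pi_ix(t_i)+\int v\,d\eta
\]
subject to (\ref{dyn}) and (\ref{ub}). Let $\lambda(t)=\lambda_i=\gamma+\sum_{j\ge i}\pi_j$ on segment $i$. Pointwise minimization yields $u=\sat(p)$ with
\[
p(t)=\int_t^{t_N}\lambda(\tau)\,d\tau-\eta((t,t_N]).
\]

Suppose that $\eta^+$ has an atom at $t\in(0,t_N)$. Then $p(t^+)>p(t^-)$. But $v$ is maximal at $t$, so $p(t^-)\ge0\ge p(t^+)$, a contradiction. An atom at $t_N$ would give $p(t_N^-)<0$, which is impossible for the same reason. The measure $\eta^-$ is treated symmetrically. Thus $p$ is continuous and $p(t_N)=0$.

Near an interior time with $p\ne0$, the speed is strictly monotone and therefore not at a bound. So $\dot p=-\lambda_i$ wherever $p\neq0$ in segment $i$. If $\lambda_i=0$, then $p$ is constant on the segment. Otherwise $p$ is monotone there and its zero set is an interval, possibly empty or a point. Inside that interval $d\eta=\lambda_i\,dt$, which proves (b).
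\end{proof}

A time is called \emph{saturated} if $p\notin(u_{\min},u_{\max})$. Times that are neither saturated nor cruise times form the \emph{ramps}. On a ramp, $u=p$ and the jerk is $-\lambda$.

\begin{lemma}\label{l3}
In the setting of Lemma~\ref{l2}, let $0\le\varepsilon\le1$ and $0<\sigma\le v_{\min}$. Suppose that there is an admissible trajectory $x^\circ$ for which $e=x^\circ-x$ satisfies
\begin{equation}
\pi_i\,e(t_i)\ge\sigma|\pi_i|,\qquad i=1,\ldots,N. \label{sign}
\end{equation}
Then $\max_i|\lambda_i|\le C\sigma^{-(1-2^{-N})}$.
\end{lemma}

\begin{proof}
We have $e(0)=\dot e(0)=0$, $|\dot e|\le C$ and $|\ddot e|\le U$. Each segment lasts between $l_{\min}/v_{\max}$ and $l_{\max}/v_{\min}$. By (\ref{rv}), an interval of saturated times has length at most $C$. Following such an interval forward, we obtain, for any index $b$ and any $t<t_b$,
\begin{equation}
|p(t)|\le U+|p(t_b)|+C\max_{(t,t_b)}|\lambda|. \label{pb}
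\end{equation}

Let $n$ be the last index with $\lambda_n\notin[0,\gamma]$. If there is none, we are done, since $\gamma\le C$. By (\ref{pb}) with $b=N$, we have $|p(t_n)|\le C$. Also, $\lambda_n$ and $\pi_n$ have the same sign. We may therefore discard $(t_n,t_N]$ and reset $\lambda_{n+1}=0$ and $\pi_n=\lambda_n$, keeping (\ref{sign}) for $i\le n$.

\emph{Step 1: A balance identity.}
For $0\le a<b\le n$, define the weights
\[
w_a=-\lambda_{a+1},\qquad w_i=\pi_i\ \ (a<i<b),\qquad w_b=\lambda_b.
\]
Call $[t_a,t_b]$ a \emph{block} if $w_ie(t_i)\ge\sigma|w_i|$ for all $i\ne0$ with $a\le i\le b$. By (\ref{sign}), it suffices that each end weight $w_i$ with $i\neq0$ is zero or satisfies $w_i\pi_i>0$.

Put $F=p\dot e$. Inside a segment,
\begin{equation}
\frac{d}{dt}(F+\lambda e)=p\ddot e+(\dot p+\lambda)\dot e. \label{dq}
\end{equation}
Since $x^\circ$ is admissible, the right side equals $-|p\ddot e|$ at saturated times and $-|\lambda\dot e|$ at cruise times. Integrating over a block gives
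\begin{equation}
F(t_b)-F(t_a)=G-W, \label{bal}
\end{equation}
where, with all integrals restricted to the block,
\begin{align*}
G&=\int_{\rm ramps}p\ddot e\,dt,\\
W&=\sum_{i=a}^b|w_ie(t_i)|+\int_{\rm sat.}|p\ddot e|\,dt+\int_{\rm cruise}|\lambda\dot e|\,dt.
\end{align*}
Because $\lambda_i=w_i+\dots+w_b$ for $a<i\le b$,
\begin{equation}
W\ge\sigma\max_{a<i\le b}|\lambda_i|. \label{wl}
\end{equation}

\emph{Step 2: A large co-state keeps $x^\circ$ close to $x$.}
Let segment $i$ belong to a block, and let $L=|\lambda_i|>0$. We claim that, on this segment,
\begin{equation}
|\dot e|\le CR,\qquad |e|\le C(1+1/L)R, \label{pin}
\end{equation}
where $R=\min\{1,\ 1/L+\sqrt{W/L}\}$.

Take $\lambda_i>0$, the other case being symmetric. Let $I$ be the largest union of consecutive segments of the block that contains segment $i$ and on which $\lambda\ge L/2$. As $p$ is nonincreasing on $I$, the subsets $I_+$, $I_0$, $I_-$ where it is positive, zero and negative are intervals.

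On each of $I_\pm$, the function $|p|$ grows at a rate of at least $L/2$ away from one endpoint. For $y\ge2U/L$, the times farther than $y$ from that endpoint are saturated and have $|p|\ge Ly/2$. Hence
\[
|I_\pm|\le C(1+1/L),\qquad
\int_{I_\pm}|\ddot e|\,dt\le Uy+\frac{2W}{Ly}.
\]
If $I_0$ has positive length, then $\dot e\le0$ on it. The square of the oscillation of $\dot e$ on $I_0$ is then at most the oscillation of $\dot e^2$, which is at most $2U\int_{I_0}|\dot e|\,dt\le4UW/L$. Choosing $y=2U/L+\sqrt{W/L}$, we find that the oscillation of $\dot e$ on $I$ is at most $C(1/L+\sqrt{W/L})$.

The numbers $|w_j|$ with $t_j\in I$ and $j\ge i$ add up to at least $L/2$, and so do those with $j\le i-1$. Each of these two groups therefore contains a time with $|e(t_j)|\le2W/L$. The two times are at least $l_{\min}/v_{\max}$ apart, so somewhere between them
\[
|\dot e|\le C\min\{1,W/L\}\le C\sqrt{W/L}.
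\]
It follows that $|\dot e|\le CR$ on all of $I$.

The weight at the left end of $I$ is negative and the weight at its right end is positive. So $e\le0$ at the left end and $e\ge0$ at the right end. Integrating from both ends, and using $\dot e\le0$ during cruise, gives $|e|\le\int_{I_+\cup I_-}|\dot e|\,dt$ on $I$. This proves (\ref{pin}).

\emph{Step 3: A bound independent of $N$.}
Divide $[0,t_n]$ into maximal \emph{runs} of segments on which $\lambda$ is positive, negative or zero. Each run is a block. On a run $p$ is monotone, so the ramps form at most two intervals, on which $|p|\le U$. Integration by parts shows that $|\int p\ddot e\,dt|\le C$ over any subinterval of these. In particular, $|G|\le C$.

Suppose that $F(t_b)>F(t_a)$ for a run $[t_a,t_b]$. We show that both values are bounded by $C$ in modulus. By (\ref{bal}), $0\le W<G\le C$, so the run contains ramps. Among the ramp times interior to segments, choose $t$ with the smallest $L=|\lambda(t)|$. Integrating (\ref{dq}) from $t$ to either end shows that $F(t)+\lambda(t)e(t)$ differs from $F(t_a)$ and from $F(t_b)$ by at most $W+C\le C$. Clearly $|F(t)|\le C$. If $L\le1$, then $L|e(t)|\le C$, either trivially or by (\ref{pin}). If $L>1$, the ramps last at most $U/L$ in total, so $W<G\le U^3/L$. Then $R\le C/L$, and (\ref{pin}) again gives $L|e(t)|\le C$.

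Now list the values of $F$ at the ends of the runs. The first is $0$, the last lies in $[-C,C]$, and every increasing step has both ends in $[-C,C]$. Forward induction bounds all values by $C$ from above, and backward induction bounds them by $-C$ from below. By (\ref{bal}), $W\le C$ on every run, and (\ref{wl}) gives
\begin{equation}
\sigma\max_i|\lambda_i|\le C. \label{crude}
\end{equation}

\emph{Step 4: Comparison of successive scales.}
For $i\le n$, let
\[
m_i=1+|\lambda_i|+\max_{[t_{i-1},t_i]}|p|.
\]
Arrange these numbers as $M_1\ge\dots\ge M_n$, and set $M_{n+1}=1$. By (\ref{pb}) and (\ref{crude}), $\sigma M_1\le C$. We claim that
\begin{equation}
\sigma M_1\le C_1\Big(\frac{M_{k+1}^2}{M_k}+\sum_{j=1}^k\frac1{M_j}\Big),\quad k=1,\ldots,n, \label{gap}
\end{equation}
where $C_1$, like the large constant $C_0$ chosen below, depends only on the same data as $C$.

If $M_k\le C_0M_{k+1}$, then $M_{k+1}^2/M_k\ge1/C_0$, and (\ref{gap}) follows from $\sigma M_1\le C$. Otherwise, let $[t_a,t_b]$ be a maximal union of consecutive segments with $m_i\ge M_k$ that contains a segment with $m_i=M_1$. Its neighboring segments have $m_i\le M_{k+1}$. Thus $|p(t_b)|\le CM_{k+1}$ and $|\lambda_{b+1}|\le M_{k+1}$, and these bounds also hold when $b=n$. Consequently,
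\[
M_k\le m_b\le C(M_{k+1}+|\lambda_b|).
\]
For $C_0$ large enough, this gives $|\lambda_b|\ge M_k/C$ and $|\lambda_b|>M_{k+1}$, so $w_b\pi_b>0$. If $a>0$, the same reasoning applies to $p(t_a)$, $\lambda_{a+1}$ and $w_a$. Hence $[t_a,t_b]$ is a block. By (\ref{pin}) and $F(0)=0$,
\[
|F(t_a)|+|F(t_b)|\le CM_{k+1}\Big(\frac1{M_k}+\sqrt{\frac{W}{M_k}}\Big).
\]
If segment $i$ contains a ramp, then $m_i\le C(1+|\lambda_i|)$, and its ramps last at most $C/(1+|\lambda_i|)$. So $G\le C\sum_{j\le k}1/M_j$. Inserting both estimates in (\ref{bal}) and absorbing the square root, we obtain
\[
W\le C\Big(\frac{M_{k+1}^2}{M_k}+\sum_{j=1}^k\frac1{M_j}\Big).
\]
Finally, (\ref{pb}) and $|\lambda_b|>M_{k+1}$ give $M_1\le C\max_{a<i\le b}|\lambda_i|$. Thus $\sigma M_1\le CW$ by (\ref{wl}), and (\ref{gap}) follows.

\emph{Step 5: Solving the recursion.}
Since $\sigma M_1\le C$, we may enlarge $C_1$ so that $q=3C_1/(\sigma M_1)\ge2$. Suppose that, for some $k\le n$,
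\begin{equation}
M_j>q^{\,2^{n+1-j}-1} \label{ind}
\end{equation}
for $j=1,\ldots,k$. The exponents are distinct positive integers, so $\sum_{j\le k}1/M_j\le2/q$. Then (\ref{gap}) gives $M_{k+1}^2\ge M_k/q$, which implies (\ref{ind}) for $j=k+1$. If (\ref{ind}) held for $j=1$, we would therefore reach $M_{n+1}>1$, which is false. Hence $M_1\le q^{2^n-1}$, that is,
\[
M_1\le(3C_1/\sigma)^{1-2^{-n}}.
\]
As $3C_1/\sigma=qM_1\ge1$, we may replace $n$ by $N$.
\end{proof}

\begin{theorem}\label{T1}
Let $u^*$ be any solution of Problem~\ref{P1} with $N\ge1$ intersections.
\begin{itemize}
\item[(i)] The control $u^*$ consists of at most $4N-1$ arcs. Its restriction to a segment is monotone and can be divided into at most five arcs on which it does not change sign. Three suffice on the last segment.
\item[(ii)] Suppose that the windows used by $u^*$ have margin $\delta\in(0,1]$. Then $u^*$ is continuous, $u^*(t_N)=0$, and on every arc
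\begin{equation}
|\dot u^*(t)|\le C\,\delta^{-(1-2^{-N})}. \label{jerk}
\end{equation}
The constant $C$ does not depend on $N$, $v_0$ or the signal timing.
\end{itemize}
\end{theorem}

\begin{proof}
For $0<\varepsilon\le1$, let $u_\varepsilon$ solve $\mathcal P(-\varepsilon,\varepsilon)$. The control $u^*$ is strictly feasible for this problem, so Lemma~\ref{l2} applies and $\Phi(u_\varepsilon)\le\Phi(u^*)$. Every weak limit point of $u_\varepsilon$ as $\varepsilon\to0$ solves $\mathcal P(0,0)$, and hence equals $u^*$ by Lemma~\ref{l1}. The same inequality then gives convergence of the norms. Thus $u_\varepsilon\to u^*$ strongly in $L^2$.

(i) Consider $u_\varepsilon$ first. On a segment, $p$ is monotone, and the arcs occur in the order saturated, ramp, cruise, ramp, saturated, with some possibly absent. If there is no cruise, we may split the ramp at its zero, so that no arc changes sign. On the last segment, the final two arcs are absent because $p(t_N)=0$. There are thus at most $3N-1$ unsaturated arcs. By monotonicity, each connected component of the saturated set contains one of $t_0,\ldots,t_{N-1}$. So there are at most $N$ components, and $u_\varepsilon$ is constant on each. The total is at most $4N-1$.

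Pass to a subsequence along which the pattern of arcs and the directions of monotonicity are fixed and all breakpoints converge. An $L^2$ limit of affine functions on an interval is affine. Signs and monotonicity are also preserved in the limit, so (i) holds for $u^*$.

(ii) Let $x^\circ$ realize the margin, and put $\sigma=v_{\min}\delta$. Then $s_i(x^\circ(t_i)-X_i)\ge\sigma$ whenever $s_i\ne0$. Together with Lemma~\ref{l2}(a), this gives (\ref{sign}). By Lemma~\ref{l3}, every $u_\varepsilon$ is Lipschitz with the constant in (\ref{jerk}), and $u_\varepsilon(t_N)=0$. The Arzel\`a--Ascoli theorem transfers both properties to $u^*$.
\end{proof}

\begin{remark}
The margin assumption cannot be dropped. Let $v_0<v_{\max}$. Let each light be green from time $0$ until the earliest possible arrival, and then red until after $X_i/v_{\min}$. The only feasible control equals $u_{\max}$ until $v_{\max}$ is reached and $0$ afterwards. It either jumps or ends at $u_{\max}$. So \cite[Thm.~1]{meng} needs an additional hypothesis. For one segment, these are the degenerate profiles of \cite{tzortzoglou}.
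\end{remark}

The next theorem shows that neither the number $4N-1$ nor the exponent in (\ref{jerk}) can be lowered. It is proved in Section~\ref{ex}.

\begin{theorem}\label{T2}
Fix $N\ge1$, the vehicle limits, the weights, $v_0\in(v_{\min},v_{\max})$, and a common segment length
\begin{equation}
l>\frac{v_{\max}(v_{\max}-v_{\min})}{\min\{u_{\max},-u_{\min}\}}. \label{len}
\end{equation}
There is a constant $c>0$, depending on these data, with the following property. For every sufficiently small $\delta>0$, there is a periodic plan for which Problem~\ref{P1} has a unique solution $u^*$, the windows it uses have margin $\delta$, it requires exactly $4N-1$ arcs, and
\[
\max|\dot u^*|\ge c\,\delta^{-(1-2^{-N})}.
\]
\end{theorem}

In particular, the bound $C/\delta$ holds for any number of intersections, and no exponent smaller than $1$ works for all $N$.

\section{Parametric Optimization}

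Following the approach of \cite{meng}, we use the structure of $u^*$ to reduce Problem~\ref{P1} to finitely many variables. Let $m=5N-2$ and $0=\tau_0\le\dots\le\tau_m$. On $[\tau_{j-1},\tau_j]$, put $u(t)=a_j(t-\tau_{j-1})+b_j$. With $d_j=\tau_j-\tau_{j-1}$, integration gives
\begin{align*}
v(\tau_j)&=v(\tau_{j-1})+b_jd_j+\tfrac12a_jd_j^2,\\
x(\tau_j)&=x(\tau_{j-1})+v(\tau_{j-1})d_j+\tfrac12b_jd_j^2+\tfrac16a_jd_j^3,\\
J_j^u&=b_j^2d_j+a_jb_jd_j^2+\tfrac13a_j^2d_j^3,
\end{align*}
where $J_j^u$ is the integral of $u^2$ over the piece. Let $j(i)=5i$ for $i<N$ and $j(N)=m$.

\begin{problem}\label{P2}
Minimize $\rho_t\tau_m+\rho_u\sum_{j=1}^mJ_j^u$ subject to
\begin{align*}
&d_j\ge0,\qquad v_{\min}\le v(\tau_j)\le v_{\max},\\
&b_j,\ a_jd_j+b_j\in[u_{\min},u_{\max}],\\
&b_j(a_jd_j+b_j)\ge0,\\
&x(\tau_{j(i)})=X_i,\qquad \tau_{j(i)}\text{ in a window of light }i,
\end{align*}
for $j=1,\ldots,m$ and $i=1,\ldots,N$.
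\end{problem}

For $v_0\in[v_{\min},v_{\max}]$, Problems~\ref{P1} and \ref{P2} have the same optimal controls. Indeed, the sign constraint makes $v$ monotone on each piece, so a feasible point of Problem~\ref{P2} gives a feasible control of equal cost. Conversely, every solution of Problem~\ref{P1} has this form by Theorem~\ref{T1}(i). Under the margin assumption, a comfort constraint $|a_j|\le a_J$ does not exclude $u^*$ once $a_J$ reaches the right side of (\ref{jerk}).

\begin{remark}
The parametric problems of \cite{meng} allot four pieces to every segment but the last. Although the total of $4N-1$ is the correct number of arcs, this allotment can exclude the optimum. A saturated arc may extend across a crossing time, and it then uses a piece on each side. Section~\ref{two} gives an instance.
\end{remark}

\section{Extension to Green Time Lost to Interfering Traffic}

In \cite{meng}, a vehicle waiting at a stop line is handled by delaying the start of the usable window. Theorem~\ref{T1} covers this situation, since the windows are arbitrary. It does not cover a distance constraint to a moving vehicle. We now bound the change in cost caused by such a change of the windows.

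\begin{theorem}\label{T3}
Consider two feasible instances of Problem~\ref{P1} with one window per intersection. Suppose that they differ only in the window endpoints, each by at most $\delta\in(0,1]$. Then their optimal costs differ by at most
\[
C\,N2^N\delta^{2^{-N}}.
\]
For every $N$, the exponent $2^{-N}$ cannot be increased.
\end{theorem}

\begin{proof}
Take the instance with the larger cost. For $0\le\xi\le\delta$, let $\mathcal J(\xi)$ be its optimal cost after every window is widened by $\delta-\xi$ at both ends. The cost of the other instance is at least $\mathcal J(0)$, so it suffices to bound $\mathcal J(\delta)-\mathcal J(0)$. The function $\mathcal J$ is nondecreasing. It is lower semicontinuous by the compactness argument after Problem~\ref{P1}, and hence left continuous.

Fix $\xi<\delta$ and a corresponding solution $u^*$. Its windows have margin $\delta-\xi$, realized by some $x^\circ$. Put $\omega=v_{\min}(\delta-\xi)/2$, and let $u_\varepsilon$ solve $\mathcal P(\omega,\varepsilon)$ for $0<\varepsilon\le1$. Then $x^\circ$ is strictly feasible, and (\ref{sign}) holds with $\sigma=\omega$. Lemma~\ref{l3} gives
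\[
\sum_i|\pi_i|\le\Pi(\xi):=CN(\delta-\xi)^{-(1-2^{-N})}.
\]
Comparing the values of the Lagrangian at $u_\varepsilon$ and $u^*$ gives $\Phi(u_\varepsilon)\le\Phi(u^*)+\omega\Pi(\xi)$. A weak limit point $u$, as $\varepsilon\to0$, satisfies the same inequality and is feasible for $\mathcal P(\omega,0)$. By Lemma~\ref{l1},
\[
\mathcal J(\xi+\theta\omega/v_{\max})\le\mathcal J(\xi)+2\rho_u\theta\omega\Pi(\xi)+o(\theta).
\]
Thus $\mathcal J$ is continuous, and its upper right derivative is at most $2\rho_uv_{\max}\Pi(\xi)$ at every $\xi<\delta$. Integration proves the bound. Sharpness is shown at the end of Section~\ref{sharp}.
\end{proof}

\section{Examples}\label{ex}

\subsection{A Family of Optimal Profiles}

Let $v_{\min}<v_0<v_{\max}$ and $s_i=(-1)^{N+1-i}$. Put
\[
(V_i,A_i)=\begin{cases}(v_{\max},\,u_{\max}),&s_i=1,\\(v_{\min},\,-u_{\min}),&s_i=-1,\end{cases}
\]
and let $V_0=v_0$ and $\Delta_i=|V_i-V_{i-1}|$. Given slopes $K_1,\ldots,K_N>0$, define $P_i$ by
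\begin{equation}
\Big(A_iP_i-\frac{A_i^2}{2}\Big)\Big(\frac1{K_{i-1}}+\frac1{K_i}\Big)=\Delta_i, \label{area}
\end{equation}
with $1/K_0=0$ and $P_{N+1}=0$. Assume that $P_i>A_i$ for $i\le N$.

On segment $i$, let $p$ start at $s_iP_i$ and move to $0$ with slope $-s_iK_i$. It rests at $0$ for a positive time and then continues with the same slope to $-s_iP_{i+1}$, where the segment ends at time $t_i$. Set $u=\sat(p)$ and $X_i=x(t_i)$. By (\ref{area}), the vehicle cruises at speed $V_i$ in segment $i$. The control has exactly $4N-1$ maximal arcs, and its largest jerk is $\max_iK_i$.

Choose the following periodic plan.
\begin{itemize}
\item If $s_i=1$, take $D_iT_i=t_i$ and $T_i>X_i/v_{\min}$. Only the window $[0,t_i]$ can be reached.
\item If $s_i=-1$, take $T_i=t_i$ and $D_iT_i<X_i/v_{\max}$. No window before $t_i$ can be reached.
\end{itemize}
For any feasible trajectory $\tilde x$, the difference $e=\tilde x-x$ then satisfies $s_ie(t_i)\ge0$. Since $s_N=-1$, its final time is at least $t_N$.

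Let $\lambda_i=s_iK_i$ and $\lambda_{N+1}=0$, so that $\pi_i=\lambda_i-\lambda_{i+1}$ has the sign $s_i$ and $|\pi_i|\ge K_i$. Integrating (\ref{dq}) over $[0,t_N]$ gives $\int p\ddot e\,dt\ge\sum_i\pi_ie(t_i)$. Also, $u\ddot e\ge p\ddot e$ because $u=\sat(p)$. Therefore
\begin{equation}
J(\tilde u)-J(u)\ge\rho_u\int_0^{t_N}\ddot e^2\,dt+2\rho_u\sum_iK_i|e(t_i)|. \label{cert}
\end{equation}
So $u$ is the unique solution of Problem~\ref{P1}, for any weights.

\subsection{Proof of Theorem~\ref{T2}}\label{sharp}

For small $h>0$, put
\[
h_i=h^{2^{N+1-i}},\qquad K_i=h/h_i,
\]
so that $h_{i-1}=h_i^2$ and $h_N=h^2$. We write $f\asymp g$ if $f/g$ stays between positive constants as $h\to0$. By (\ref{area}), $P_i\to\infty$, and the time that segment $i$ spends outside cruise tends to $\Delta_i/A_i$. By (\ref{len}), we can choose cruise durations, bounded away from zero, that make every segment length equal to $l$. For $s_i=-1$, take $D_iT_i=X_i/(2v_{\max})$. It remains to find a margin of order $h_1$.

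For $1\le i\le N$ let $z_i=|v(t_i)-V_i|$, and put $z_0=0$. Then $z_N=0$, and
\[
z_i=\frac{\Delta_{i+1}K_{i+1}}{K_i+K_{i+1}}\asymp h_{i+1},\qquad 1\le i<N.
\]
Consider a ramp of height $A$ and slope $K$ next to a cruise. Replacing it by a jump at its midpoint preserves the speeds at both ends and reduces $\int|v-V_i|\,dt$ by $A^3/(24K^2)$. Hence
\begin{equation}
\int_{t_{i-1}}^{t_i}\!|v-V_i|\,dt=\frac{(\Delta_i-z_{i-1})^2}{2A_i}+\frac{z_i^2}{2A_{i+1}}+\frac{c_i}{K_i^2}. \label{loss}
\end{equation}
Here $c_i=(A_i^3+A_{i+1}^3)/24$ for $i<N$ and $c_N=A_N^3/24$, and terms containing $z_N$ are omitted. Note that $K_i^{-2}\le h_i$, with equality for $i=N$.

We now construct a trajectory $x^\circ$. Let $z_i^\circ=(1-\beta_i)z_i$, with constants $\beta_i\in(0,1)$. On $[t_{i-1},t_i]$, it moves to the speed $V_i$ at the full rate $A_i$ and cruises. If $i<N$, it then leaves $V_i$ at the full rate $A_{i+1}$, timed so that $|v^\circ(t_i)-V_i|=z_i^\circ$. For small $h$ these phases fit into the segment, so $x^\circ$ is admissible. It satisfies (\ref{loss}) with $z^\circ$ in place of $z$ and without the last term.

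Let $y_i=s_i(x^\circ(t_i)-X_i)$ and $y_0=0$. Since the signs $s_i$ alternate, $y_i+y_{i-1}$ equals the integral (\ref{loss}) for $v$ minus the one for $v^\circ$. This difference is $O(h_i)$, and
\[
y_i+y_{i-1}\ge\frac{\beta_iz_i^2}{2A_{i+1}}+\frac{c_i}{K_i^2}-\frac{\beta_{i-1}\Delta_iz_{i-1}}{A_i}.
\]
We have $z_i^2\asymp h_i$ for $i<N$, $z_{i-1}\asymp h_i$ for $i>1$, and $K_N^{-2}=h_N$. Choose $\beta_{N-1},\ldots,\beta_1$ in this order, independently of $h$, each so small that the negative term is at most half of the positive terms. Then $y_i+y_{i-1}\asymp h_i$ for all $i$. As $h_{i-1}=o(h_i)$, induction gives $y_i\asymp h_i$.

Thus $x^\circ$ crosses $X_i$ on the green side of $t_i$, at a time distance between $y_i/v_{\max}$ and $y_i/v_{\min}$. The window lengths are bounded away from zero. So, for small $h$, the windows have margin $\delta=c'h_1$ with a constant $c'>0$. The largest jerk of the optimal control is
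\[
K_1=h_1^{-(1-2^{-N})}=(\delta/c')^{-(1-2^{-N})}.
\]
This proves Theorem~\ref{T2}.

Finally, keep only the windows used by $u$, and shorten each by $\delta$ at both ends. The new instance is feasible, and each of its feasible trajectories has $|e(t_1)|\ge v_{\min}\delta$. By (\ref{cert}), the optimal cost rises by at least $2\rho_uK_1v_{\min}\delta\asymp\delta^{2^{-N}}$. This completes the proof of Theorem~\ref{T3}.

\subsection{Two Intersections}\label{two}

In meters and seconds, let $v_{\min}=4$, $v_{\max}=16$, $v_0=10$, $u_{\max}=-u_{\min}=2$, $l_1=616/3$ and $l_2=340/3$. The first light is green for $14$ seconds of a $60$-second cycle, and the second for $15$ seconds of a $40$-second cycle. This is the family above with $K_1=K_2=1$ and $P_1=P_2=4$. The unique optimal acceleration interpolates the following values linearly:
\begin{center}
\begin{tabular}{c|cccccccc}
$t$&$0$&$2$&$4$&$10$&$12$&$16$&$18$&$40$\\ \hline
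$u^*$&$2$&$2$&$0$&$0$&$-2$&$-2$&$0$&$0$
\end{tabular}
\end{center}
The crossing times are $t_1=14$ and $t_2=40$. Five of the seven arcs begin before $t_1$, so no parametrization with four pieces on the first segment contains this control.

\section{Conclusions}

For the free-flow ECO-AND problem with $N$ intersections, an optimal acceleration has at most $4N-1$ linear arcs, and this number is attained. If the windows in use have a margin $0<\delta\le1$, the acceleration is continuous and ends at zero, and its worst-case jerk has the exact order $\delta^{-(1-2^{-N})}$ as $\delta\to0$. The examples explain the exponent: a small amount of spare distance at one light allows a speed change of the order of its square root, which becomes spare distance at the next light. The same effect gives the sharp H\"older exponent $2^{-N}$ for the optimal cost over feasible choices of one window per intersection. Corresponding jerk bounds behind a moving vehicle are not addressed here.

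\begin{thebibliography}{99}

\bibitem{asadi} B. Asadi and A. Vahidi, ``Predictive cruise control: Utilizing upcoming traffic signal information for improving fuel economy and reducing trip time,'' \emph{IEEE Trans. Control Syst. Technol.}, vol.~19, no.~3, pp.~707--714, 2011.

\bibitem{denunzio} G. De Nunzio, C. Canudas de Wit, P. Moulin, and D. Di Domenico, ``Eco-driving in urban traffic networks using traffic signals information,'' \emph{Int. J. Robust Nonlinear Control}, vol.~26, no.~6, pp.~1307--1324, 2016.

\bibitem{dong} S. Dong, Z. Shen, R. Reiter, H. Huang, B. Gao, H. Chen, and W.-H. Chen, ``A fast semidefinite convex relaxation for optimal control problems with spatio-temporal constraints,'' arXiv:2601.03055, 2026.

\bibitem{mengtase} X. Meng and C. G. Cassandras, ``Eco-driving of autonomous vehicles for nonstop crossing of signalized intersections,'' \emph{IEEE Trans. Autom. Sci. Eng.}, vol.~19, no.~1, pp.~320--331, 2022.

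\bibitem{mahbub} A. M. I. Mahbub and A. A. Malikopoulos, ``Conditions to provable system-wide optimal coordination of connected and automated vehicles,'' \emph{Automatica}, vol.~131, art.~109751, 2021.

\bibitem{tzortzoglou} F. N. Tzortzoglou, L. E. Beaver, and A. A. Malikopoulos, ``Closed-form characterization of constrained double-integrator optimal control,'' arXiv:2604.13007, 2026.

\bibitem{chalaki} B. Chalaki and A. A. Malikopoulos, ``Optimal control of connected and automated vehicles at multiple adjacent intersections,'' arXiv:2008.02379, 2020.

\bibitem{meng} X. Meng and C. G. Cassandras, ``A real-time optimal eco-driving for autonomous vehicles crossing multiple signalized intersections,'' arXiv:1901.11423, 2019.

\bibitem{mengtcns} X. Meng and C. G. Cassandras, ``Trajectory optimization of autonomous agents with spatio-temporal constraints,'' \emph{IEEE Trans. Control Netw. Syst.}, vol.~7, no.~3, pp.~1571--1581, 2020.

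\bibitem{hager} W. W. Hager, ``Lipschitz continuity for constrained processes,'' \emph{SIAM J. Control Optim.}, vol.~17, no.~3, pp.~321--338, 1979.

\bibitem{wangpang} T. Wang and J.-S. Pang, ``Global error bounds for convex quadratic inequality systems,'' \emph{Optimization}, vol.~31, pp.~1--12, 1994.

\bibitem{sturm} J. F. Sturm, ``Error bounds for linear matrix inequalities,'' \emph{SIAM J. Optim.}, vol.~10, no.~4, pp.~1228--1248, 2000.

\bibitem{luenberger} D. G. Luenberger, \emph{Optimization by Vector Space Methods}. New York: Wiley, 1969.

\end{thebibliography}

\end{document}
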